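# Emergence and scaling laws of ReLU networks in the multitask sparse parity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on tasks with power-law frequencies can acquire them one at a time while its total loss falls as a power law. For multitask sparse parity, Nam et al. proved such laws for a multilinear surrogate in which each skill is a built-in basis function. We prove scaling laws for the two-layer ReLU network itself, with all weights trained and with arbitrarily overlapping parities of odd size. A sign symmetry keeps the output exactly in the span of the skill functions. From a sparse initialization that carries no information about the tasks, we solve gradient flow exactly and obtain the time scaling law with its prefactor, at polynomial width and sample size. For wide networks with independent random weights and cross-entropy loss, we prove an upper bound with the same exponent. It is tight up to logarithms for heavy-tailed weights and bounded overlap. We also remove the conditions relating time, data and model size from the laws for the surrogate.

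## 1 Introduction

Large models show two regularities. Individual abilities can appear suddenly [1], and the overall loss improves smoothly as a power of the available resources [2]. Michaud et al. [3] proposed that the second follows from the first when skills have power-law frequencies. They tested this by training a two-layer ReLU network (MLP) on the multitask sparse parity problem.

Nam et al. [4] made this picture rigorous for the multilinear model $\sum_{k\le N}a_kb_kg_k$, where $g_k$ is the function that solves the $k$th task. For frequencies proportional to $k^{-(\alpha+1)}$, they proved that the loss scales as
$$T^{-\alpha/(\alpha+1)},\qquad D^{-\alpha/(\alpha+1)},\qquad N^{-\alpha},\qquad (NT)^{-\alpha/(\alpha+2)}$$
in time, data, parameters and optimal compute. Their model is given the functions $g_k$, and its skills cannot interact. Its relation to the MLP is empirical and involves a fitted constant. Later theorems for networks that learn their features [5, 6] concern Gaussian inputs and orthogonal directions, and do not cover this task or the ReLU activation.

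Here we analyze the MLP directly. Our contributions are the following.

1. *The skill basis is exact.* Under any symmetric initialization, including the infinite-width Gaussian one, population training keeps the MLP equal to $\sum_k\mathcal R_kg_k$ (Theorem 1).

2. *An exactly solvable MLP.* From a sparse initialization, each $\mathcal R_k$ follows an explicit sigmoid. The solution is stable under finite sampling and small perturbations (Theorem 2). It gives the time, parameter and compute laws with their prefactors (Theorem 3).

3. *Random initialization.* Without any decoupling of the skills, we bound the loss of gradient descent from above and below (Theorem 4). The parameter exponent is also optimal for every training method that keeps the weights polynomially bounded (Proposition 1).

4. *A joint law for the multilinear model.* One formula covers all $T,D,N$, without the hypotheses $D\gg T^3$ or $T\gg D(\log D)^{1+\epsilon}$ of [4] (Theorem 5).

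We do not determine the data exponent of the MLP. Section 5.2 lists the other restrictions.

## 2 Setup

**Multitask sparse parity problem.** Fix an odd integer $m\ge3$; the experiments of [4] use $m=3$. The skills are any distinct $m$-element sets $M_1,\dots,M_{n_s}\subset[n]$. An input is $\tilde x=(e_i,x)\in\mathbb R^{d}$, where $d=n_s+n$ and $e_i$ is a one-hot control vector. The bits $x\in\{\pm1\}^n$ are uniform. Independently of them, $i=k$ with probability
$$p_k=Ak^{-(\alpha+1)},\qquad \alpha>0,$$
where $A$ is the normalizing constant. We write $\beta=\alpha/(\alpha+1)$. The skills have *bounded overlap* if each bit belongs to at most $d_0$ of them, for a constant $d_0$.

**Skill basis functions.** Let $\chi_k(x)=\prod_{l\in M_k}x_l$ and $g_k(i,x)=1_{i=k}\,\chi_k(x)$. The *skill strength* of a function $f$ is $\mathcal R_k=\mathbf E_x[\chi_k(x)f(k,x)]$.

**Loss.** We use $\mathcal L=\mathbf E\,\ell(\chi_i(x)f(i,x))$ with $\ell$ differentiable. The choice $\ell(z)=(S-z)^2/2$ is the MSE loss for the target $f^*=S\sum_kg_k$.

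**Network.** With $\sigma(z)=\max(z,0)$, the MLP of width $N$ is
$$f(i,x)=\sum_{j=1}^Na_j\,\sigma(\langle v_j,\tilde x\rangle),\qquad v_j=(u_j,w_j)\in\mathbb R^{n_s}\times\mathbb R^n .$$
The control weights $u_j$ serve as biases. To include infinite width, we write $f=\int a\,\sigma(\langle v,\tilde x\rangle)\,d\mu$ for a finite measure $\mu$ on neurons $\theta=(a,v)$ with finite second moment. A finite network corresponds to a counting measure.

**Training.** All weights are trained with the same learning rate $\eta$, and we put $\tau=\eta T$. Gradient descent uses $\sigma'(0)=1/2$. A *gradient flow* is an absolutely continuous solution of the gradient equation in which $\sigma'(0)$ may take any value in $[0,1]$, separately for each neuron, input and time. *Population* training uses $\mathcal L$. *Empirical* training uses its average over $D$ independent samples.

Constants $c,C$ and those in $O(\cdot)$ may depend on $\alpha,m,S,\ell,d_0$, the initial scale $r$ defined below, and the law $Z$ in Corollary 1. They never depend on $n,n_s,N,T,D$. We also set
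$$\varsigma=(-1)^{(m-1)/2},\qquad c_m=2^{-m}\binom{m-1}{(m-1)/2},\qquad \gamma=\frac{c_m}{\sqrt{m+1}} .$$

## 3 The ReLU network in the skill basis

For $s\in\{\pm1\}^n$ and $\epsilon\in\{\pm1\}$, define
$$\mathsf T_{s,\epsilon}(a,u,w)=\big(\epsilon a,\ (\epsilon\chi_k(s)u_k)_k,\ s\circ w\big),$$
where $\circ$ is the entrywise product. Call $\mu$ *symmetric* if every $\mathsf T_{s,\epsilon}$ preserves it. A product of symmetric laws is symmetric, whatever the skills are. With $\tilde x=(e_k,x)$ and $\operatorname{sgn}0=0$, put
$$h_k(v)=\tfrac12\mathbf E_x\big[\chi_k\,|\langle v,\tilde x\rangle|\big],\qquad \nabla h_k(v)=\tfrac12\mathbf E_x\big[\chi_k\operatorname{sgn}(\langle v,\tilde x\rangle)\,\tilde x\big].$$

**Theorem 1 (Exact skill basis).** *If $\mu$ is symmetric, then*
$$f=\sum_k\mathcal R_kg_k,\qquad \mathcal R_k=\int a\,h_k(v)\,d\mu,\qquad \mathcal L=\sum_kp_k\ell(\mathcal R_k).$$
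*The negative population gradient at a neuron is*
$$\sum_k\lambda_k\big(h_k(v),\,a\nabla h_k(v)\big),\qquad \lambda_k=-p_k\ell'(\mathcal R_k).\tag{1}$$
*This field commutes with every $\mathsf T_{s,\epsilon}$, so population gradient descent preserves symmetry.*

*Proof.* See Appendix A.

**Seeded initialization.** Fix $\omega>0$ and a family $\mathcal J$ of $m$-element subsets of $[n]$. For each $J\in\mathcal J$, $s\in\{\pm1\}^J$ and $\epsilon=\pm1$, take one neuron with
$$a=\epsilon\sqrt m\,\omega,\qquad u=0,\qquad w=\omega s\ \text{ on }J,\qquad w=0\ \text{ elsewhere}.$$
The width is $N=2^{m+1}|\mathcal J|$. The network is fully connected, and no neuron is told which task to serve. If $\mathcal J$ contains all $m$-element subsets, the initialization is independent of the skills and of their frequencies.

Assume that $r:=2^{m+1}(m+1)\gamma\omega^2\le S/2$. Let $R(y)$ solve $R(0)=0$ and
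$$R'=(S-R)\,V(R),\qquad V(R)=\begin{cases}\gamma\sqrt{4(m+1)R^2+m^2r^2},&R<r,\\ 2\gamma R,&R\ge r.\end{cases}\tag{2}$$
Since $V\ge\gamma mr$ on the first branch, $R$ reaches $r$ at a time $y_0\le2/(\gamma mS)$. From then on,
$$R(y)=\frac{S}{1+(S/r-1)\,e^{-2\gamma S(y-y_0)}} .\tag{3}$$

**Theorem 2 (Exact solution).** *Consider the MSE loss and the seeded initialization.*

*(i) Population gradient flow has a unique solution, and its output is*
$$\bar f_t=\sum_{k:\,M_k\in\mathcal J}R(\eta p_kt)\,g_k .$$

*(ii) Let $\nu=(2+\log(S/r))/(4\gamma)$, $\tau\ge1$ and $D\ge C(nN)^2\tau^{2\nu+6}$. With probability at least $1-1/\tau$, the following holds. Every empirical gradient flow that starts within Euclidean distance $c\,\tau^{-\nu-1}(nN)^{-1/2}$ of the seeded initialization satisfies $|f_t-\bar f_t|\le1/\tau$ at every input and all $t\le T$.*

*Proof.* See Appendix B.

## 4 Scaling laws

| Model | Initialization | Law | Statement |
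|---|---|---|---|
| MLP, MSE | all subsets seeded | $\mathcal L\sim\mathcal A_T\tau^{-\beta}$ | Theorem 3 |
| MLP, MSE | frequent skills seeded | $N^{-\alpha}$ and $(NT)^{-\alpha/(\alpha+2)}$, with prefactors | Theorem 3 |
| MLP, cross-entropy | random | average loss $O((\tau/\Lambda)^{-\beta})$, and a lower bound | Theorem 4 |
| Multilinear | as in [4] | joint law in $T,D,N$ | Theorem 5 |

### 4.1 Seeded initialization

Let $\Phi(y)=(S-R(y))^2/2$ and $A_*=A^{1/(\alpha+1)}/(\alpha+1)$.

**Theorem 3 (Scaling laws of the MLP).** *In Theorem 2(ii), suppose that $M_k\in\mathcal J$ exactly for $k\le K$. With probability at least $1-1/\tau$,*
$$\mathcal L(T)=A_*\,\tau^{-\beta}\int_{\tau p_K}^\infty y^{\beta-1}\Phi(y)\,dy+\frac{S^2}{2}\sum_{k>K}p_k+O(1/\tau).\tag{4}$$
*In particular, the following hold as $\tau\to\infty$.*

*(a) Time. If $\mathcal J$ contains all $m$-element subsets and $\tau=o(n_s^{\alpha+1})$, then*
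$$\mathcal L\sim\mathcal A_T\,\tau^{-\beta},\qquad \mathcal A_T=A_*\int_0^\infty y^{\beta-1}\Phi(y)\,dy .$$

*(b) Parameters. Let $\mathcal J=\{M_1,\dots,M_K\}$, so that $N=2^{m+1}K$, and let $K\to\infty$ with $K=o(n_s)$. If $K^{\alpha+1}=o(\tau)$, then $\mathcal L\sim\frac{AS^2}{2\alpha}K^{-\alpha}$.*

*(c) Compute. For the same $\mathcal J$, with $K=o(n_s)$ and $\tau p_K\to y\in(0,\infty)$,*
$$\mathcal L\sim A^{\frac2{\alpha+2}}\Big(\frac{y}{K\tau}\Big)^{\frac\alpha{\alpha+2}}\Big[\frac{S^2}{2\alpha}+\frac{y^{-\beta}}{\alpha+1}\int_y^\infty z^{\beta-1}\Phi(z)\,dz\Big].$$

*Proof.* See Appendix C.1.

The coefficient in (c) diverges as $y\to0$ and as $y\to\infty$, so it has a minimizer, which gives the optimal tradeoff. In (a), the number of skills may be as large as $\binom nm$, far above the number of bits.

### 4.2 Random initialization

From a general initialization, a neuron can respond to many skills, and (1) does not decouple. We now assume that $\ell$ is convex, nonincreasing and $C^1$, with
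$$|\ell'|\le G,\qquad \ell(0)>0,\qquad 0\le\ell(z)\le Ce^{-z}\ \text{ for }z\ge0 .$$
This includes the cross-entropy loss $\log(1+e^{-z})$ used in [3]. It also includes the MSE loss on $[0,S]$, continued by zero above $S$ and linearly below $0$.

Let $v_k^*=(\varsigma e_k,1_{M_k})/\sqrt{m+1}$ and $\delta=\gamma/\sqrt{n+1}$. Decompose $v=yv_k^*+v_\perp$ with $v_\perp\perp v_k^*$, and define the cone
$$\mathcal K_k=\{(a,v):\ y>0,\ \ 0\le a\le y,\ \ \|v_\perp\|\le\delta y\}.$$
The initialization enters only through
$$\rho=\min_k\int_{\mathcal K_k}\|\theta\|^2d\mu_0,\qquad \Lambda=\log(e\tau/\rho).$$

**Theorem 4 (Time scaling law from a general initialization).** *Let $\mu_0$ be symmetric, with $\int\|\theta\|^2d\mu_0\le1$ and $\rho>0$. Run $T$ steps of population gradient descent with $\eta G\le\min\{2\gamma^3/(n+1),\,T^{-1/2}\}$, and suppose that $\tau\ge\max(1,\Lambda)$.*

*(i) Every skill satisfies $\eta\sum_{t<T}|\ell'(\mathcal R_k(t))|\le C\Lambda/p_k$.*

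*(ii) The average loss satisfies $\frac1T\sum_{t<T}\mathcal L(t)\le C\Lambda^\beta\,\tau^{-\beta}$.*

*(iii) If the overlap is bounded and $n_s\ge C\tau^{1-\beta}\Lambda^\beta$, then $\mathcal L(t)\ge c\,\Lambda^{-\alpha\beta}\,\tau^{-\beta}$ for all $t\le T$.*

**Corollary 1 (Independent weights).** *Let $Z$ be symmetric with unit variance and a density, and let $\varepsilon^2(d+1)\le1$. Initialize all weights as independent copies of $\varepsilon Z/\sqrt N$, and run empirical gradient descent with the above step size. As $N,D\to\infty$ with everything else fixed, the test losses converge in probability to those of Theorem 4, where $\mu_0$ has independent coordinates distributed as $\varepsilon Z$. Moreover:*

- *If $Z$ is Gaussian, then $\Lambda=O(d\log n+\log(\tau/\varepsilon))$.*
- *If the density of $Z$ is at least $c(1+|z|)^{-4}$, as for a normalized Student law with three degrees of freedom, then $\Lambda=O(\log(\tau d/\varepsilon))$.*

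*Proof of both statements.* See Appendices C.3 and C.4.

In the second case, suppose that $d/\varepsilon$ is polynomial in $\tau$. Then (ii) and (iii) determine the average loss as $\tau^{-\alpha/(\alpha+1)}$ up to logarithmic factors.

### 4.3 Bounds valid for every training method

**Proposition 1 (Capacity).**

*(a) If each bit lies in at most $d_0$ skills, every MLP satisfies $\sum_k|\mathcal R_k|\le d_0e^{m/2}\int\|\theta\|^2d\mu$.*

*(b) Suppose that the $\chi_k$ are independent, for example because the $M_k$ are disjoint. Every MLP of width $N$ with $|a_j|,|w_{jl}|\le W$ has MSE loss at least $\frac{S^2}{64}\sum_{k>K'}p_k$, where $K'=3N\log_2(2+8nNW^2/S)$.*

*Proof.* See Appendix C.2.

For $n_s\ge2K'$, the bound in (b) is of order $K'^{-\alpha}$. Thus Theorem 3(b) is optimal up to a logarithm.

### 4.4 The multilinear model

Consider the model $\sum_{k\le N}a_kb_kg_k$ with $a_k(0)=b_k(0)=\sqrt r$ and $0<r<S$, trained by empirical gradient flow on the MSE loss. By [4, Lemma 1], a skill $k\le N$ that is seen $d_k$ times has loss $\Psi(\tau d_k/D)$, where
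$$\Psi(y)=\frac{S^2}{2}\Big(1+\frac{r}{S-r}\,e^{2Sy}\Big)^{-2}.$$

**Theorem 5 (Joint law).** *For all $N\le n_s$ and $\tau,D\ge1$,*
$$\mathbf E\mathcal L=A_*D^{-\beta}\sum_{j\ge0}\Psi\Big(\frac{j\tau}D\Big)\frac{\Gamma(j+\beta,\,Dp_N)}{j!}+\frac{S^2}2\sum_{k>N}p_k+O\Big(\frac1{\min(\tau,D)}\Big),$$
*where $\Gamma(s,x)=\int_x^\infty y^{s-1}e^{-y}dy$.*

*Proof.* See Appendix C.1.

This covers the whole range between the two regimes of [4], including $\tau\asymp D$.

## 5 Predicting emergence

### 5.1 Time emergence

Nam et al. predict the emergence of skills in the MLP by a sigmoid with rate $2\eta p_k\mathcal B^2S$, where $\mathcal B^2$ is fitted. Equation (3) derives this sigmoid for the seeded MLP and identifies the constant as $\gamma$. For $m=3$ it equals $1/8$. Their fitted value $1/22$ belongs to a different encoding and initialization. Skill $k$ reaches half of its final strength at
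$$t_k=\frac{\log(S/r)+O(1)}{2\gamma S\,\eta\,p_k}\ \propto\ k^{\alpha+1},$$
where the $O(1)$ term is bounded by an absolute constant.

Theorem 4(i) is a one-sided version for general initializations. For any level $z$ with $\ell'(z)<0$, skill $k$ has strength at most $z$ during at most $C\Lambda/(\eta p_k|\ell'(z)|)$ steps.

### 5.2 Limitations

**Architecture.** The symmetry needs odd $m$, bits in $\{\pm1\}$, and no hidden bias beyond the control weights.

**Seeded initialization.** The time law needs no knowledge of the tasks, but it uses width $2^{m+1}\binom nm$. The parameter and compute laws take the supports of the frequent skills as given, just as [4] takes the functions $g_k$ as given. The required sample size is a polynomial of high degree, and gives no sharp data law.

**Random initialization.** Theorem 4 needs a nonincreasing loss and small steps, and its upper bound is averaged over time. Corollary 1 gives no rate in $N$ or $D$. For Gaussian weights our estimate of $\Lambda$ exceeds $n_s$, so only the upper bounds are informative.

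## 6 Discussion and conclusion

The multilinear model rests on two assumptions: the output lies in the span of the skills, and the skills evolve independently. For the MLP, the first is a consequence of symmetry. The second holds exactly for neurons near the directions $v_k^*$, because on every other task they compute a majority pattern that receives zero gradient. The exponential growth of these neurons is enough to force the time scaling law, whatever the remaining neurons do. The data exponent of the MLP and the sharp prefactor for Gaussian weights remain open.

## 7 Related works

Hutter [7] and Michaud et al. [3] derived scaling laws from power-law skill frequencies, and [4] added explicit dynamics. The closest results with feature learning are those of Ren et al. [5] and Ben Arous et al. [6]. They prove emergence and scaling laws for online SGD with Gaussian inputs and orthogonal teacher directions, fewer in number than the dimension. The first uses even activations of information exponent above two, and the second uses the quadratic activation. They treat dense random initialization at finite width quantitatively, which we do not. Our results instead cover ReLU, Boolean inputs, tasks selected by control bits, and more skills than bits. Yarotsky et al. [8] describe gradient flow for diagonal tensors in the limit of vanishing initialization. Power laws from imbalanced frequencies are also known for linear bigram models [9].

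Several ingredients come from earlier work. Hajjar and Chizat [10] used symmetries to reduce the dynamics of wide ReLU networks; the maps $\mathsf T_{s,\epsilon}$ extend this idea to control bits. Barak et al. [11] used the Fourier coefficients of majority for a single parity. Edelman et al. [12] studied sparse initializations as lottery tickets for that problem. Neurons with equal weights on the relevant bits appear in the maximum-margin networks of [13]. The sigmoid is that of Saxe et al. [14]. Exploiting the growth of a small mass of well-placed neurons is an idea of Chizat and Bach [15], made quantitative in [16]. Inequality (10) is a comparator argument of the kind used in [17]. The Gamma weights in Theorem 5 are those of Karlin's occupancy problem [18].

## Appendix A. Derivation of the skill dynamics

We have $\sigma(z)=(z+|z|)/2$ and $\sigma'(z)=(1+\operatorname{sgn}z)/2$, and $\chi_k$ is orthogonal to affine functions. Hence
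$$h_k=\mathbf E_x[\chi_k\,\sigma(\langle v,\tilde x\rangle)],\qquad \nabla h_k=\mathbf E_x[\chi_k\,\sigma'(\langle v,\tilde x\rangle)\,\tilde x].$$
Also $h_k(v)=\langle\nabla h_k(v),v\rangle$. Bessel's inequality for the orthonormal system $1,x_1,\dots,x_n$ gives $\|\nabla h_k\|\le1/2$.

### A.1 Proof of Theorem 1

Fix $k$. Given $(s,\epsilon)$, put $\epsilon'=\epsilon\chi_k(s)$ and $x'=\epsilon'\,s\circ x$. The preactivation of $\mathsf T_{s,\epsilon}\theta$ at $(k,x)$ is
$$\epsilon'\big(u_k+\langle w,x'\rangle\big),\qquad\text{and, since $m$ is odd,}\qquad\chi_k(x')=\epsilon\chi_k(x).\tag{5}$$
For fixed $x$, the map $(\epsilon,s)\mapsto(\epsilon',x')$ is a bijection. Averaging over it and using the symmetry of $\mu$ gives
$$f(k,x)=\chi_k(x)\int a\,\mathbf E_{x',\epsilon'}\big[\chi_k(x')\,\sigma\big(\epsilon'(u_k+\langle w,x'\rangle)\big)\big]d\mu=\chi_k(x)\int a\,h_k(v)\,d\mu .$$
So $\ell'(\chi_kf(k,\cdot))$ is constant in $x$, which gives (1).

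Now fix $(s,\epsilon)$ and substitute $x'$ for $x$ in the definitions of $h_k$ and $\nabla h_k$. By (5), $h_k(\mathsf Tv)=\epsilon h_k(v)$ and $\nabla h_k(\mathsf Tv)=\epsilon\,\mathsf T\nabla h_k(v)$, where $\mathsf T$ denotes the action on $v$. Since $a$ is also multiplied by $\epsilon$, the field (1) commutes with $\mathsf T_{s,\epsilon}$. ∎

### A.2 Majority patterns

Write $\Sigma_J=\sum_{l\in J}x_l$. This is an odd integer when $|J|=m$.

**Lemma 1.**

*(a) Let $|J|=m$ and $J\ne M_k$. If $\operatorname{sgn}\langle v,(e_k,x)\rangle=\operatorname{sgn}\Sigma_J$ for all $x$, then $\nabla h_k(v)=0$ and $h_k(v)=0$.*

*(b) On the event $E_k=\{\Sigma_{M_k}=-\varsigma\}$ we have $\chi_k=-1$.*

*(c) Let $v=(\varsigma ue_k,\,w1_{M_k})$ for scalars $u,w$. If $0\le u<w$, then $\nabla h_k(v)=\varsigma c_m(e_k,0)$. If $u=w>0$, then $\nabla h_k(v)=\gamma v_k^*$.*

*Proof.* (a) The function $\operatorname{sgn}\Sigma_J$ is odd and each $\chi_kx_l$ is even, so the $w$-coordinates vanish. The $u_k$-coordinate vanishes because $M_k$ contains a bit outside $J$.

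(b) On $E_k$, the number of negative bits in $M_k$ is $(m+\varsigma)/2$, which is odd.

(c) For $u<w$ the sign pattern is $\operatorname{sgn}\Sigma_{M_k}$, so the $w$-coordinates vanish as in (a). Averaging first over one bit $l\in M_k$ gives
$$\mathbf E[\chi_k\operatorname{sgn}\Sigma_{M_k}]=\varsigma\,\mathbf P(\Sigma_{M_k\setminus l}=0)=2\varsigma c_m .$$
For $u=w$ the pattern is $\operatorname{sgn}\Sigma_{M_k}+\varsigma1_{E_k}$. We have $\mathbf P(E_k)=2mc_m/(m+1)$ and $\mathbf E[x\mid E_k]=-\varsigma1_{M_k}/m$. By (b),
$$\nabla h_k=\varsigma c_m(e_k,0)-\frac{\varsigma mc_m}{m+1}\Big(e_k,\,-\frac{\varsigma}{m}1_{M_k}\Big)=\frac{c_m}{m+1}(\varsigma e_k,1_{M_k})=\gamma v_k^*.\qquad∎$$

## Appendix B. Derivation of the exact solution

We prove Theorem 2, rescaling time so that $\eta=1$. The right-hand side of the flow is upper semicontinuous with nonempty compact convex values, so local solutions exist [19]. They are global, because homogeneity gives $\frac d{dt}\|\theta\|^2=4\mathbf E_D[(f^*-f)f]\le S^2$. Here $\mathbf E_D$ is the sample average.

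### B.1 A reference trajectory

Keep fixed the neurons whose seed $J$ is not a skill. For $J=M_k$, take the $2^{m+1}$ images under the maps $\mathsf T_{s,\epsilon}$ of a single neuron $(a,\,\varsigma ue_k,\,w1_{M_k})$ with $0\le u\le w$. This neuron starts from $a=\sqrt m\,\omega$, $u=0$, $w=\omega$.

The resulting configuration is symmetric, so Theorem 1 applies. By Lemma 1(a) and equivariance, a neuron with seed $J$ neither contributes to nor receives a gradient from any skill with $M_k\ne J$. By Lemma 1(c), with $\lambda_k=p_k(S-\mathcal R_k)$, the field (1) reduces to two phases.

*First phase, $u<w$.* Here $\dot a=\lambda_kc_mu$, $\dot u=\lambda_kc_ma$ and $\dot w=0$. Thus $a^2-u^2=m\omega^2$ and $\mathcal R_k=2^{m+1}c_mau$. Using $(a^2+u^2)^2=m^2\omega^4+4a^2u^2$, we get $\dot{\mathcal R}_k=\lambda_kV(\mathcal R_k)$ with the first branch of (2). The phase ends when $u=\omega$. At that moment $a=\|v\|=\sqrt{m+1}\,\omega$ and $\mathcal R_k=r$.

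*Second phase, $u=w$.* The neuron stays on the ray $v=av_k^*$, with $\dot a=\lambda_k\gamma a$. Thus $\mathcal R_k=2^{m+1}\gamma a^2$ and $\dot{\mathcal R}_k=2\gamma\lambda_k\mathcal R_k$.

This defines a population gradient flow $\bar\theta(t)$ with output $\bar f_t$ and slopes $\sigma'(0)=1/2$. It has three properties that we need.

**(P1)** We have $|\bar a_j|\ge\omega$ and $\|\bar\theta\|^2\le CN$.

**(P2)** Every preactivation has modulus at least $\omega$, except at *critical* pairs. These consist of a neuron with seed $M_k$ and an input $(k,x)$ with $x'\in E_k$, in the notation of (5). At a critical pair, $\bar a_j\chi_k(x)<0$ by (5) and Lemma 1(b). Its preactivation is zero throughout the second phase.

**(P3)** Let $\kappa(t)$ be the largest $\lambda_k(t)$ among seeded skills, or $0$ if there are none. Then $\kappa(t)\le\min(S,2\nu/t)$.

To see (P3), put $y_1=y_0+\log(S/r)/(2\gamma S)$. By (3), $S-R(y)\le S\min(1,e^{-2\gamma S(y-y_1)})$. Therefore $y(S-R(y))\le Sy_1+1/(2e\gamma)\le2\nu$.

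### B.2 Stability

Let $\theta(t)$ be an empirical flow. Write $\Delta$ for differences from the reference trajectory, and put $\varphi=\|\Delta\theta\|$. At a given input, let $z_j=\langle v_j,\tilde x\rangle$, and let $b_j\in[0,1]$ be the slope used by the flow. Define
$$F=(\sigma(z_j),\,a_jb_j\tilde x)_j,\qquad \bar\varrho=f^*-\bar f,\qquad \Delta f=f-\bar f,\qquad \xi=(\mathbf E_D-\mathbf E)[\bar\varrho\bar F],$$
where bars denote reference values. Then, almost everywhere in time,
$$\tfrac12\tfrac{d}{dt}\varphi^2=\langle\xi,\Delta\theta\rangle+\mathbf E_D\big[(\bar\varrho-\Delta f)\langle F,\Delta\theta\rangle-\bar\varrho\langle\bar F,\Delta\theta\rangle\big].\tag{6}$$

We work up to the first time at which $\varphi=\varphi_0:=c_0/(\tau\sqrt{nN})$, where $c_0$ is a small constant. By (P1), until then
$$|\Delta z_j|<\omega,\qquad|\Delta a_j|\le\varphi\le\frac\omega4,\qquad|\Delta f|\le C\sqrt{nN}\,\varphi\le\min\Big(\frac S4,\frac1\tau\Big),\qquad(n+1)\varphi^2\le\frac1\tau .$$

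Put
$$U_j=\sigma(\bar z_j)-b_j\bar z_j\ge0,\qquad W_j=\sigma(z_j)-\bar b_jz_j\ge0,$$
$$q=\sum_jb_j\Delta a_j\Delta z_j,\qquad \bar q=\sum_j\bar b_j\Delta a_j\Delta z_j .$$
Expanding with $\sigma(z_j)=b_jz_j$ and $\sigma(\bar z_j)=\bar b_j\bar z_j$ gives
$$\langle F,\Delta\theta\rangle=\Delta f+\sum_j\bar a_jU_j+q,\qquad\langle\bar F,\Delta\theta\rangle=\Delta f-\sum_ja_jW_j-\bar q,$$
and $q-\bar q=\sum_j\Delta a_j(U_j+W_j)$. The integrand in (6) therefore equals
$$2\bar\varrho\bar q-(\Delta f)^2-q\,\Delta f+\sum_j\big[(\bar\varrho a_j-\bar a_j\Delta f)\,U_j+\bar\varrho\,(a_j+\Delta a_j)\,W_j\big].\tag{7}$$

*The sum over $j$ is nonpositive.* By (P2), $U_j=W_j=0$ except at critical pairs. At such a pair $\bar\varrho\bar a_j<0$, because $\mathcal R_k<S$. Hence the coefficient of $W_j$ is negative. If $U_j\ne0$, then $\bar z_j\ne0$, so the skill is in its first phase and $|\bar\varrho|\ge S/2$. Since $a_j/\bar a_j\ge3/4$ and $|\Delta f|\le S/4$, the coefficient of $U_j$ is negative too.

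*The middle terms.* We have $-(\Delta f)^2-q\Delta f\le q^2/4\le(n+1)\varphi^4\le\varphi^2/\tau$.

*The first term.* The vector $\mathbf E[\bar\varrho\,\bar b_j\tilde x]=\sum_k\lambda_k\nabla h_k(\bar v_j)$ has at most one nonzero summand, which belongs to a seeded skill. Its norm is thus at most $\kappa/2$. Its empirical version differs from it by the $v_j$-block of $\xi$ divided by $\bar a_j$. Consequently
$$2\,\mathbf E_D[\bar\varrho\bar q]\le\varphi^2\big(\kappa/2+\|\xi\|/\omega\big)\le\kappa\varphi^2/2+\|\xi\|\varphi .$$

Combining these bounds, $\frac12\frac d{dt}\varphi^2\le2\|\xi\|\varphi+(\kappa/2+1/\tau)\varphi^2$. Grönwall's inequality and (P3) give, for $t\le\tau$,
$$\varphi(t)\le e^{1+S/2}\,\tau^\nu\Big(\varphi(0)+2\int_0^\tau\|\xi\|\,dt\Big).\tag{8}$$

For population flow, $\xi=0$ and $\varphi(0)=0$. This proves uniqueness, and hence part (i).

For part (ii), note that $\bar\theta$ is deterministic. So $\mathbf E\|\xi(t)\|^2\le S^2(n+1)\|\bar\theta\|^2/D\le CnN/D$. By Markov's inequality,
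$$\int_0^\tau\|\xi\|\,dt\le C\tau^2\sqrt{nN/D}$$
with probability at least $1-1/\tau$. This event does not depend on which flow is considered. On it, the hypotheses make the right side of (8) at most $\varphi_0/2$. Hence $\varphi$ does not reach $\varphi_0$ by time $\tau$, and $|\Delta f|\le1/\tau$ throughout. ∎

## Appendix C. Rigorous derivation of the scaling laws

### C.1 Proofs of Theorems 3 and 5

**Lemma 2.** *If $F\ge0$ is continuous, nonincreasing and integrable on $(0,\infty)$, then*
$$\Big|\sum_{k\le K}p_kF(p_k)-A_*\int_{p_K}^\infty p^{\beta-1}F(p)\,dp\Big|\le2\int_0^\infty F .$$

*Proof.* Let $p(x)=Ax^{-(\alpha+1)}$. The second term equals $\int_0^Kp(x)F(p(x))\,dx$. It differs from the sum by at most the total variation of $pF(p)$. This variation is at most $\int F\,dp+\int p\,|dF|=2\int F$. ∎

**Proof of Theorem 3.** By Theorem 2,
$$\mathcal L=\sum_{k\le K}p_k\Phi(\tau p_k)+\frac{S^2}2\sum_{k>K}p_k+O(1/\tau).$$
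Lemma 2 with $F(p)=\Phi(\tau p)$ gives (4), since $\Phi$ decays exponentially.

In (a), $K=n_s$ and $\tau p_K\to0$. In (b) and (c), $\sum_{k>K}p_k\sim AK^{-\alpha}/\alpha$. In (b), the other terms of (4) are $O(\tau^{-\beta})=o(K^{-\alpha})$. For (c), put $y=\tau p_K$ and use
$$A^{1/(\alpha+1)}\tau^{-\beta}=AK^{-\alpha}y^{-\beta},\qquad K^{\alpha+2}=AK\tau/y .\qquad∎$$

**Proof of Theorem 5.** Let $H=\min(\tau,D)$. Let $F(p)$ and $\tilde F(p)$ be the expectations of $\Psi(\tau Y/D)$ for $Y\sim\mathrm{Bin}(D,p)$ and $Y\sim\mathrm{Poi}(Dp)$, respectively. Then
$$\mathbf E\mathcal L=\sum_{k\le N}p_kF(p_k)+\frac{S^2}2\sum_{k>N}p_k .$$

We have $\Psi(y)+|\Psi'(y)|\le Ce^{-4Sy}$. Hence the increment of $j\mapsto\Psi(j\tau/D)$ from $j$ to $j+1$ has modulus at most $C(H/D)e^{-4Sj\tau/D}$.

A Bernoulli or Poisson variable $Y_1$ of mean $p$ satisfies
$$\mathbf Ee^{-4S\tau Y_1/D}\le\exp\big(-p(1-e^{-4S\tau/D})\big)\le e^{-cpH/D}.$$
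The two laws can be coupled so that their mean absolute difference is $2(e^{-p}-1+p)\le p^2$. Replacing the $D$ Bernoulli summands one at a time gives, for $p\le1$,
$$|F(p)-\tilde F(p)|\le Cp^2He^{-cpH}\le C/H .$$

Finally, $\tilde F$ is nonincreasing and at most $Ce^{-cpH}$. Apply Lemma 2 to $\tilde F$, and integrate the Poisson series term by term. ∎

### C.2 Proof of Proposition 1

(a) From $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ we obtain
$$|h_k(v)|\le\frac1\pi\int_0^\infty\prod_{l\in M_k}|\sin tw_l|\prod_{l\notin M_k}|\cos tw_l|\,\frac{dt}{t^2}.$$
Let $X=\sum_l\sin^2(tw_l)$, so that $X\le t^2\|w\|^2$. The first product is at most $\frac12\sum_{l\in M_k}\sin^2(tw_l)$, since $m\ge2$. The second is at most $e^{(m-X)/2}$. Summing over $k$ bounds the product by
$$\tfrac12d_0Xe^{(m-X)/2}\le\tfrac12d_0e^{m/2}\min(1,t^2\|w\|^2).$$
Hence $\sum_k|h_k(v)|\le d_0e^{m/2}\|w\|/\pi$. Multiply by $|a|$ and integrate over $\mu$.

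(b) Let $\Pi(x)$ record the numbers $\langle w_j,x\rangle$, rounded down to a grid of mesh $S/(4NW)$. Its entropy is at most $K'/3$ bits. Each $f(k,\cdot)$ is within $S/4$ of a function of $\Pi$.

Suppose that skill $k$ has loss at most $S^2/64$. Then $|f(k,x)-S\chi_k(x)|<S/2$ with probability at least $7/8$. So $\Pi$ predicts $\chi_k$ with error probability at most $1/8$, and Fano's inequality gives $I(\chi_k;\Pi)>1/3$ bits.

By independence, $\sum_kI(\chi_k;\Pi)$ is at most the entropy of $\Pi$. Thus at most $K'$ skills have such a small loss. Since $p_k$ decreases in $k$, the claim follows. ∎

### C.3 Proof of Theorem 4

By Theorem 1, every iterate is symmetric. The weights $\lambda_k$ are nonnegative and sum to at most $G$. Put
$$Q_t=\int\|\theta\|^2d\mu_t,\qquad\Xi_k=\eta\sum_{t<T}\lambda_k(t).$$

**Step 1: the cones are invariant, and their neurons grow.** Let $\theta\in\mathcal K_k$. At every input,
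$$|\langle v_\perp,\tilde x\rangle|\le\gamma y<y/\sqrt{m+1},$$
while $\sqrt{m+1}\,\langle v_k^*,\tilde x\rangle$ is an integer. So $v$ and $v_k^*$ have the same sign pattern wherever the preactivation of $v_k^*$ is nonzero.

On every task $i\ne k$ this pattern is $\operatorname{sgn}\Sigma_{M_k}$, so $\nabla h_i(v)=0$ and $h_i(v)=0$ by Lemma 1(a). On task $k$, the patterns differ only on $E_k$. Lemma 1(b) and (c) give
$$\nabla h_k(v)=\gamma v_k^*+g_\perp,\qquad g_\perp=-\tfrac12\mathbf E_x\big[1_{E_k}\operatorname{sgn}(\langle v_\perp,\tilde x\rangle)\,\tilde x\big].$$
On $E_k$ we have $\tilde x\perp v_k^*$. Therefore $g_\perp\perp v_k^*$ and $\|g_\perp\|\le1/2$. Also $\langle g_\perp,v_\perp\rangle\le0$. Since $\delta\le\gamma$, it follows that $\gamma y/2\le h_k(v)\le\gamma y$.

Let $\xi=\eta\lambda_k$, which lies in $[0,2\gamma\delta^2]$. One step gives
$$y^+=y+\xi\gamma a,\qquad a^+=a+\xi h_k(v),\qquad\|v_\perp^+\|^2\le\delta^2y^2+\xi^2a^2\le\delta^2(y^+)^2 .$$
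Moreover $a^+\ge0$ and $y^+-a^+\ge(1-\xi\gamma)(y-a)\ge0$. So the neuron stays in $\mathcal K_k$, and $a^++y^+\ge(1+\xi\gamma/2)(a+y)$.

On the cone, $(a+y)^2/2\le\|\theta\|^2\le2(a+y)^2$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we conclude that
$$Q_T\ge\tfrac14\,\rho\,e^{\gamma\Xi_k/2}\qquad\text{for every }k.\tag{9}$$

**Step 2: a joint bound on the norm and the loss.** A general neuron is updated by $a^+=a+\eta\langle g,v\rangle$ and $v^+=v+\eta ag$, where $g=\sum_k\lambda_k\nabla h_k(v)$ has norm at most $G$. Squaring and integrating gives
$$Q_{t+1}\le(1+\eta^2G^2)\,Q_t+4\eta\sum_k\lambda_k\mathcal R_k .$$
For any numbers $Y_k\ge0$, convexity of $\ell$ gives
$$\lambda_k\mathcal R_k\le p_k\ell(Y_k)+\lambda_kY_k-p_k\ell(\mathcal R_k).$$
We iterate, using $(1+\eta^2G^2)^T\le e$ and the nonnegativity of $\ell$ and $\lambda_k$. For all $t\le T$,
$$Q_t+4\eta\sum_{t'<t}\mathcal L(t')\le e\Big(1+4\tau\sum_kp_k\ell(Y_k)+4\sum_kY_k\Xi_k\Big).\tag{10}$$

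**Step 3: the upper bounds.** Taking $Y=0$ in (10) gives $Q_T\le C\tau$. Then (9) gives $\Xi_k\le C\Lambda$, which is (i).

Next let $K=\lceil(\tau/\Lambda)^{1/(\alpha+1)}\rceil$. Take $Y_k=(\alpha+1)\log(K/k)$ for $k\le K$, and $Y_k=0$ otherwise. Then
$$\sum_kp_k\ell(Y_k)\le CK^{-\alpha},\qquad\sum_kY_k\le(\alpha+1)K .$$
The right side of (10) is therefore at most $C(\tau K^{-\alpha}+K\Lambda)\le C\tau^{1-\beta}\Lambda^\beta$. Dividing by $4\tau$ proves (ii).

**Step 4: the lower bound.** Step 3 also gives $Q_t\le C\tau^{1-\beta}\Lambda^\beta$ for all $t\le T$. Choose $z_0>0$ with $\ell(z_0)\ge\ell(0)/2$. By Proposition 1(a), at most $K_1=C\tau^{1-\beta}\Lambda^\beta$ skills have $\mathcal R_k(t)>z_0$. Hence
$$\mathcal L(t)\ge\tfrac12\ell(0)\sum_{k>K_1}p_k\ge cK_1^{-\alpha}$$
once $n_s\ge CK_1$. Since $\alpha(1-\beta)=\beta$, this is (iii). ∎

### C.4 Proof of Corollary 1

**Mass of the cones.** We measure weights in units of $\varepsilon$.

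For Gaussian weights, the unit sphere is covered by at most $(6/\delta)^d$ balls of radius $\delta/2$ centered on it. So $v/\|v\|$ is within $\delta/2$ of $v_k^*$ with probability at least $(\delta/6)^d$. Independently of this, $\|v\|\ge1$ and $0\le a\le1/2$ with constant probability. Together these events imply $\theta\in\mathcal K_k$, so $\rho\ge c\,\varepsilon^2(\delta/6)^d$.

For heavy-tailed weights, let $Y=Cd$ with $C$ large, and consider three independent events:

- $a\in[0,1]$.
- The $m+1$ coordinates in the support of $v_k^*$ have the signs of $v_k^*$ and moduli in $[Y-1,Y+1]$.
- The remaining coordinates of $v$ have norm at most $\sqrt{2d}$.

Their probabilities are at least $c$, $cY^{-4(m+1)}$ and $1/2$, the last by Markov's inequality. On their intersection, $\|v_\perp\|\le\sqrt{2d}+\sqrt{m+1}$ and $y\ge Y-1$, so $\theta\in\mathcal K_k$. Thus $\rho\ge c\,\varepsilon^2d^{-4(m+1)}$.

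**Finite width and data.** Multiply all neurons by $\sqrt N$. By homogeneity, $f$ becomes an average over neurons that start as independent samples from $\mu_0$. Each is updated by
$$\theta^+=\theta+\eta\sum_{\tilde x}\varpi_t(\tilde x)\,\nabla_\theta\big[a\,\sigma(\langle v,\tilde x\rangle)\big],\qquad\varpi_t(\tilde x)=-\mathbf P_D(\tilde x)\,\chi_i(x)\,\ell'\big(\chi_i(x)f_t(\tilde x)\big),$$
where $\mathbf P_D$ is the empirical distribution on the finite input set.

In the limiting dynamics, each step acts on each of finitely many sign patterns as a linear map. This map is invertible because $\eta G<1$. So preimages of null sets are null, and almost every neuron avoids all zero preactivations up to step $T$.

For such a neuron, its output at step $t$ is a function of the finite vector $(\varpi_0,\dots,\varpi_{t-1})$ that is continuous at the limiting value. The output is also bounded by a constant, depending on the fixed parameters, times $\|\theta(0)\|^2$. By dominated convergence, its mean oscillation over a small ball around the limiting value tends to zero with the radius.

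Apply the law of large numbers to this oscillation and to the limiting output. It shows that convergence of $\varpi_0,\dots,\varpi_{t-1}$ implies convergence of $f_t$, and hence of $\varpi_t$. Induction on $t$ completes the proof. ∎
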